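# A Short Convergence Proof for the Inexact Proximal Point Method in Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropic proximal point method computes Wasserstein distances without regularization bias. The main theorem of Xie, Wang, Wang and Zha states that it converges under summable errors, and converges linearly under geometric errors. We give a short, self-contained proof. The rate comes from one global inequality between the objective gap and the Kullback–Leibler divergence from the optimal face. The argument for the rate (a) needs no uniqueness of the optimal plan, (b) uses no duality, Hoffman bound or local analysis, and (c) gives explicit constants from the first iteration. It also replaces a lemma in the original proof that fails for transport problems. For transport plans and barycenters we give a second direct argument, which shows that the cost converges linearly even when the errors are only summable.

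## 1 INTRODUCTION

Comparing two discrete distributions in Wasserstein distance requires solving the linear program

$$
W(\mu,\nu)=\min_{\Gamma\in\Sigma(\mu,\nu)}\langle C,\Gamma\rangle,\qquad 
\Sigma(\mu,\nu)=\{\Gamma\ge 0:\ \Gamma\mathbf 1=\mu,\ \Gamma^{\top}\mathbf 1=\nu\}. \tag{1}
$$

An entropic penalty makes this problem cheaper but changes its solution (Cuturi, 2013). The IPOT method of Xie et al. (2018) uses the entropy in a proximal term instead, and solves each subproblem approximately. Its guarantee is their Theorem 5.2, whose error-free case is their Theorem 5.1.

Their proof of convergence follows Eckstein (1998). It uses monotonicity of the subdifferential, a lemma on almost decreasing sequences, and a limiting argument with subgradients. Their proof of the rate combines a result of So and Zhou (2017) with a lemma asserting that $f(x)-f^*\ge\eta D_h(x^*,x)$ on the whole feasible set. For the entropy, however, this inequality fails for every $\eta>0$ already on a $2\times2$ transport problem (Appendix A.1).

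For exact steps, the linear rate on linear programs goes back to Tseng and Bertsekas (1993); see also Iusem and Teboulle (1995). The usual route joins a polyhedral error bound to a local comparison between the divergence and a norm. Müller, Çaycı and Montúfar (2024) make this route explicit for the continuous-time flow. Their estimate applies after a waiting time that depends on the smallest positive entry of the optimizer. Hou, Tang and Toh (2026) treat exact steps for constrained transport, using dual slacks and Hoffman's bound.

Is the local analysis needed? In this paper we show that it is not. Write a feasible point as $x=(1-s)u+sw$, where $u$ averages optimal vertices and $w$ averages the others. Nonnegativity gives $x\ge(1-s)u$ in every coordinate. This bounds $D_h(u,x)$ directly, however small the entries of $u$ are. Since $u$ moves with $x$, we never have to identify the limit or its support before proving the rate.

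The splitting is taken from Weed (2018), who used it to quantify the exponential convergence of the entropic penalty found by Cominetti and San Martín (1994). Our contribution is the global inequality drawn from it (Lemma B.2) and its use for inexact steps. The one-step inequality (Lemma B.1) is classical (Chen and Teboulle, 1993; Eckstein, 1998). Our proof of convergence without a rate is a shortened form of the standard argument; compare Yang and Toh (2022). The proofs are in Appendix B and rely on none of these papers.

## 2 PRELIMINARIES

### 2.1 Inexact Bregman Proximal Point Method

Let $\mathcal X\subset\mathbb R^N$ be closed and convex, and let $f$ be convex and continuous. Assume that $f$ attains its minimum $f^*$ over $\mathcal X$. Write $\mathcal X^*$ for the set of minimizers and $g=f-f^*$ for the gap. The norm $\|\cdot\|$ is Euclidean.

Let $h$ be a Legendre function that is finite on $\mathcal X^*$, and put

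$$
D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle\ \ge 0 .
$$

We study sequences $x^{(t)}\in\operatorname{int}\operatorname{dom}h$, $t\ge0$, with steps $\beta_t>0$ and errors

$$
e^{(t+1)}\in\beta_t\,\partial(f+\iota_{\mathcal X})(x^{(t+1)})+\nabla h(x^{(t+1)})-\nabla h(x^{(t)}), \tag{2}
$$

where $\iota_{\mathcal X}$ is the indicator function of $\mathcal X$. In particular $x^{(t)}\in\mathcal X$ for $t\ge1$. We write $g_t=g(x^{(t)})$.

Zero error means that $x^{(t+1)}$ minimizes $\beta_tf+D_h(\cdot,x^{(t)})$ over $\mathcal X$. This is the convention of Theorem 5.2 of Xie et al. The parameter in their algorithm and their Theorem 5.1 is $1/\beta_t$.

For convergence of the iterates we use the following condition. It is part of the standard properties of a Bregman function, which is the setting of Eckstein (1998).

**(H)** For every $u\in\mathcal X^*$ and every sequence $y_k\in\operatorname{int}\operatorname{dom}h$: if $D_h(u,y_k)$ is bounded then so is $y_k$, and $D_h(u,y_k)\to0$ if and only if $y_k\to u$.

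### 2.2 Entropy and Linear Programs

For the entropy $h(x)=\sum_ix_i\log x_i$, the inequality $\log z\le z-1$ gives

$$
D_h(u,x)=\sum_i\Big(u_i\log\frac{u_i}{x_i}-u_i+x_i\Big)\le\sum_i\frac{(u_i-x_i)^2}{x_i}. \tag{3}
$$

As a function of $x_i$, the $i$-th term of $D_h$ tends to zero as $x_i\to u_i$, increases strictly as $x_i$ moves away from $u_i$, and tends to infinity with $x_i$. Hence the entropy satisfies (H).

Now let $f$ be linear and $\mathcal X$ a polytope. Let $R$ be the $\ell_1$ diameter of $\mathcal X$. Let $\Delta$ be the least positive value of $g$ at a vertex, with $\Delta=1$ if every vertex is optimal. Express $x\in\mathcal X$ as a convex combination of vertices, and let $s\in[0,1]$ be the total weight of the nonoptimal ones. Grouping the terms gives

$$
x=(1-s)u+sw,\qquad u\in\mathcal X^*,\quad w\in\mathcal X,\quad g(x)=s\,g(w)\ge s\Delta. \tag{4}
$$

If a group has weight zero, its point is chosen arbitrarily in $\mathcal X^*$.

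## 3 THEORETICAL ANALYSIS

Xie et al. state the linear rate in two settings, the first in their main text and the second in their appendix. We treat both together.

**(P)** $h$ is the entropy, $f$ is linear, and $\mathcal X\subset\mathbb R^N_+$ is a bounded polyhedron.

**(G)** There are $x^*\in\mathcal X^*$ and $\eta>0$ such that $g(x)\ge\eta D_h(x^*,x)$ on $\mathcal X\cap\operatorname{int}\operatorname{dom}h$.

We say that the method *converges linearly* if $D_h(x^\infty,x^{(t)})$ and $g_t$ are $O(c^t)$ for some $x^\infty\in\mathcal X^*$ and $c\in(0,1)$. We begin with exact steps.

**Theorem 3.1.** *Let all errors in (2) vanish. If (H) holds and $\sum_t\beta_t=\infty$, then $f(x^{(t)})$, $t\ge1$, is nonincreasing and tends to $f^*$. If $\inf_t\beta_t>0$ and (P) or (G) holds, the method converges linearly.*

The main theorem allows errors.

**Theorem 3.2.** *Let $x^{(t)}$ satisfy (2).*

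*(a) Assume (H) and $\sum_t\beta_t=\infty$. If $\sum_t\|e^{(t)}\|<\infty$ and $\sum_t\langle e^{(t)},x^{(t)}\rangle$ converges, then $x^{(t)}$ converges to a point $x^\infty\in\mathcal X^*$.*

*(b) Assume (P) or (G), and $\beta_t\ge\beta>0$. If $\|e^{(t)}\|\le\rho^t$ and $\langle e^{(t)},x^{(t)}\rangle\le\rho^t$ for some $\rho\in(0,1)$, then the method converges linearly. Under (P), $\|x^{(t)}-x^\infty\|$ also decays geometrically.*

Three hypotheses are more explicit here than in the original statement.

- The original rate proof takes constant steps. Our step conditions include this case.
- Condition (H) is automatic for the entropy. For other kernels it is assumed in the theorem of Eckstein on which the original proof is based.
- The original statement says only that $\mathcal X$ is bounded, although its lemma assumes a polyhedron. Without polyhedrality the claimed rate is false.

Appendix A shows that none of the three can simply be omitted.

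## 4 TRANSPORT PLANS AND BARYCENTERS

The feasible set of (1) has the form $\{x\ge0:Ax=b\}$ and lies in the probability simplex. The same holds for the barycenter problem with weights $\lambda_k>0$ and plans $\Gamma_k$, in the variable $x=(\lambda_k\Gamma_k)_k$. Its proximal term $\sum_k\lambda_kD_h(\Gamma_k,\Gamma_k')$ equals $D_h(x,x')$. Both problems therefore fall under (P).

For such sets there is also a direct argument, independent of Theorem 3.2. It uses the other bound contained in (4), namely $x\ge sw$.

**Theorem 4.1.** *Assume (P), with $\mathcal X=\{x\ge0:Ax=b\}$ contained in the probability simplex, and let $\beta_t=\beta$. Suppose that*

$$
K=\sup_{t\ge1}\Big\|\log x^{(0)}+\sum_{j=1}^te^{(j)}\Big\|_\infty<\infty .
$$

*Then for all $t\ge1$,*

$$
g_t\le N\Big(\max_{\mathcal X}g\Big)\exp(2K-\beta\Delta t),\qquad
\|x^{(t+1)}-x^{(t)}\|\le\|e^{(t+1)}\|+\sqrt{\beta g_t}.
$$

Summing the second bound recovers both parts of Theorem 3.2 for these problems. Summable errors give a path of finite length, and geometric errors give a linear rate. The first bound says more: the cost converges linearly whenever the partial sums of the errors are bounded. Its exponent is the one obtained by Weed (2018) for the exact entropic penalty.

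## 5 CONCLUSION

The convergence theorem for IPOT follows from the classical one-step inequality and one splitting of a feasible point. Comparing each iterate with its own optimal part removes the need for uniqueness and for local estimates.

Like the original theorem, our results concern the scheme (2), whose iterates are feasible. A truncated Sinkhorn loop generally returns an infeasible plan (Yang and Toh, 2022), so we make no claim about the variant with one inner iteration.

---

# Appendix

## A More Analysis on the Assumptions

The examples in this section are not used in the proofs.

### A.1 The Growth Condition and the Steps

Take $\mu=\nu=(\frac12,\frac12)$ in (1), with cost $0$ on the diagonal and $1$ off it. A plan $\Gamma$ with off-diagonal mass $s$ has

$$
g(\Gamma)=s,\qquad D_h(\Gamma^*,\Gamma)=-\log(1-s).
$$

Letting $s\to1$ shows that (G) fails for every $\eta>0$. Thus (P) does not imply (G), contrary to the reduction in the original proof.

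Exact steps from the all-ones matrix give $s_t/(1-s_t)=\exp(-\sum_{j<t}\beta_j)$. Convergence to the optimum therefore requires $\sum_t\beta_t=\infty$, and a linear rate requires the partial sums to grow at least linearly.

### A.2 Bounded Sets That Are Not Polyhedra

Let $\mathcal X=\{(a,b)\in[1,2]^2:b\ge1+(a-1)^3\}$ and $f(a,b)=b$. The only minimizer is $(1,1)$. Take exact entropic steps $(a_t,b_t)$ from $(2,2)$, with $\beta_t=1$.

The subproblem objective has $b$-derivative $1+\log(b/b_t)\in(0,2)$. Hence every iterate lies on the curve $(1+r,1+r^3)$, say at $r=r_t$. Along this curve the derivative of the objective is

$$
\log\frac{1+r}{1+r_t}+3r^2\Big(1+\log\frac{1+r^3}{b_t}\Big).
$$

If $r_t>0$, this is negative at $0$ and positive on $[r_t,1]$. So $r_{t+1}\in(0,r_t)$ and the derivative vanishes there, which gives

$$
\tfrac12(r_t-r_{t+1})\le\log\frac{1+r_t}{1+r_{t+1}}\le6r_{t+1}^2 .
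$$

It follows that $1/r_{t+1}\le1/r_t+12$, so $r_t\ge1/(1+12t)$. Neither the iterates nor the values converge linearly.

### A.3 General Legendre Kernels

Bolte and Pauwels (2020, Corollary 10) construct a Legendre function $h$, continuous on a closed square, a vector $c$, and a sequence satisfying $\nabla h(x^{(t+1)})=\nabla h(x^{(t)})-c$ that has at least two accumulation points. This is (2) on the square, with a linear objective and no errors. Hence Theorem 3.2(a) is false if (H) is removed.

## B Proofs for the Bregman Proximal Point Algorithm

### B.1 Two Basic Lemmas

By the definition of a subgradient, (2) says that for all $z\in\mathcal X$,

$$
\beta_t\big(f(x^{(t+1)})-f(z)\big)\le\big\langle e^{(t+1)}+\nabla h(x^{(t)})-\nabla h(x^{(t+1)}),\ x^{(t+1)}-z\big\rangle. \tag{5}
$$

**Lemma B.1.** *For every $u\in\mathcal X\cap\operatorname{dom}h$,*

$$
D_h(u,x^{(t+1)})+\beta_t\big(f(x^{(t+1)})-f(u)\big)+D_h(x^{(t+1)},x^{(t)})\le D_h(u,x^{(t)})+\langle e^{(t+1)},x^{(t+1)}-u\rangle. \tag{6}
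$$

*Proof.* Expanding the definition of $D_h$ gives

$$
\langle\nabla h(x)-\nabla h(y),y-u\rangle=D_h(u,x)-D_h(u,y)-D_h(y,x).
$$

Insert this in (5) with $z=u$, $x=x^{(t)}$ and $y=x^{(t+1)}$. ∎

**Lemma B.2.** *Assume (P), and let $d(x)=\inf_{u\in\mathcal X^*}D_h(u,x)$. Every $x\in\mathcal X$ with positive entries satisfies*

$$
\Delta\,d(x)\le\big(R+d(x)\big)\,g(x).
$$

*Proof.* Split $x$ as in (4). Both $(1-s)u_i$ and $(1-s)x_i$ lie in $[0,x_i]$, so $(1-s)|u_i-x_i|\le x_i$. By (3),

$$
(1-s)\,d(x)\le(1-s)\sum_i\frac{(u_i-x_i)^2}{x_i}\le\|u-x\|_1=s\|u-w\|_1\le sR .
$$

Thus $d(x)\le s\,(R+d(x))$, and $s\le g(x)/\Delta$ by (4). ∎

### B.2 Theorem 3.1 and Theorem 3.2

*Proof of Theorem 3.2.* Step 1 proves (a). Steps 2 and 3 prove (b) and do not use Step 1.

**1. Convergence.** For $u\in\mathcal X^*$, the series $\sum_j\langle e^{(j)},x^{(j)}-u\rangle$ converges. Hence

$$
\varepsilon_t(u)=\sup_{k>t}\sum_{j=t+1}^k\langle e^{(j)},x^{(j)}-u\rangle
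$$

is finite and tends to $0$. Summing (6) gives, for $k>t$,

$$
D_h(u,x^{(k)})+\sum_{j=t}^{k-1}\beta_jg_{j+1}\le D_h(u,x^{(t)})+\varepsilon_t(u). \tag{7}
$$

Take $t=0$. The iterates are bounded by (H), and $\liminf_jg_j=0$ because $\sum_j\beta_j=\infty$. So a subsequence converges to some $x^\infty\in\mathcal X^*$.

Now take $u=x^\infty$ in (7). As $t$ runs along that subsequence, the right side tends to $0$ by (H). It bounds $D_h(x^\infty,x^{(k)})$ for all $k>t$. Hence $D_h(x^\infty,x^{(k)})\to0$, and $x^{(k)}\to x^\infty$ by (H).

**2. Contraction.** Let $U=\mathcal X^*$ under (P), and $U=\{x^*\}$ under (G). Put

$$
d_t=\inf_{u\in U}D_h(u,x^{(t)}),\qquad E=1+\max_{u\in U}\|u\|.
$$

For $u\in U$, the error term in (6) is at most $E\rho^{t+1}$. Taking the infimum over $U$ gives

$$
d_{t+1}+\beta g_{t+1}+D_h(x^{(t+1)},x^{(t)})\le d_t+E\rho^{t+1}. \tag{8}
$$

In particular $d_t\le\bar d:=d_0+E/(1-\rho)$. Under (P), Lemma B.2 now gives $g_t\ge\eta d_t$ for all $t\ge1$, with $\eta=\Delta/(R+\bar d)$. Under (G) this inequality is assumed.

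Set $q=\max\{\rho,\,1/(1+\beta\eta)\}<1$. Then (8) yields $d_{t+1}\le qd_t+Eq^{t+1}$, and by induction

$$
d_t\le(d_0+Et)\,q^t .
$$

So each of the three nonnegative terms on the left of (8) is $O(tq^t)$. This proves (b) under (G), with $x^\infty=x^*$.

**3. The iterates under (P).** Let $M$ bound all coordinates on $\mathcal X$. The entropy has Hessian at least $I/M$ on $(0,M]^N$, so for $t\ge1$,

$$
\|x^{(t+1)}-x^{(t)}\|^2\le2M\,D_h(x^{(t+1)},x^{(t)})=O(tq^t).
$$

Summing the step lengths gives a limit $x^\infty$, with $\|x^{(t)}-x^\infty\|=O(c^t)$ for every $c\in(\sqrt q,1)$. The limit is optimal because $g_t\to0$. For large $t$ we have $|x_i^\infty-x_i^{(t)}|\le x_i^{(t)}$ in every coordinate, with equality where $x_i^\infty=0$. Then (3) gives $D_h(x^\infty,x^{(t)})\le\|x^\infty-x^{(t)}\|_1=O(c^t)$. ∎

*Proof of Theorem 3.1.* For $t\ge1$, take $u=x^{(t)}$ in (6) to get $f(x^{(t+1)})\le f(x^{(t)})$. The remaining claims are Theorem 3.2 with zero errors. ∎

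### B.3 Theorem 4.1

*Proof.* Let $u,w\in\mathcal X$. Since $x^{(j+1)}$ has positive entries, both points $z=x^{(j+1)}\pm\epsilon(w-u)$ are feasible for small $\epsilon>0$. Using them in (5) gives

$$
\langle\log x^{(j+1)}-\log x^{(j)},\,w-u\rangle=\langle e^{(j+1)},w-u\rangle-\beta\big(f(w)-f(u)\big). \tag{9}
$$

**1. The cost.** Fix $t\ge1$ and split $x^{(t)}=(1-s)u+sw$ as in (4). If $s=0$, then $g_t=0$. Otherwise $f(w)-f(u)\ge\Delta$, and

$$
\log\frac sN\ \le\ \sum_iw_i\log(sw_i)\ \le\ \langle\log x^{(t)},w-u\rangle\ \le\ 2K-\beta\Delta t .
$$

The first inequality holds because $w$ is a probability vector. The second uses $sw_i\le x_i^{(t)}\le1$. The third is (9) summed over $0\le j<t$, together with $\|w-u\|_1\le2$. Since $g_t=s\,g(w)$, the first bound follows.

**2. The steps.** Use (9) with $j=t$, $w=x^{(t+1)}$ and $u=x^{(t)}$, and put $\delta=\|x^{(t+1)}-x^{(t)}\|$. Since $(\log a-\log b)(a-b)\ge(a-b)^2$ for $a,b\in(0,1]$, we obtain

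$$
\delta^2\le\|e^{(t+1)}\|\,\delta+\beta g_t .
$$

Hence $\delta\le\|e^{(t+1)}\|+\sqrt{\beta g_t}$. ∎
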